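# One Vertex at a Time: A Short Proof of the Monte Carlo Formula for the $\mathcal G$-Inverse Wishart Normalizing Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian comparison of Gaussian bi-directed graph models calls for integrals over covariance matrices with prescribed zeros. Silva and Ghahramani (2009) wrote the normalizing constant of their conjugate prior, the $\mathcal G$-Inverse Wishart, as an expectation under a sequence of normal and inverse gamma draws. Their proof goes through the law of the Bartlett parameters of an unconstrained inverse Wishart matrix and a ratio of two global Jacobians. This paper gives a short induction on the vertices that needs neither. It proves both forms of their formula for every bi-directed graph, every vertex ordering, every $\delta>0$ and every positive definite scale matrix. The only algebra involved is taking Schur complements and completing one square.

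**Keywords:** graphical models, covariance graphs, inverse Wishart distribution, marginal likelihood, importance sampling

## 1. Contribution

A bi-directed graph describes marginal independence: in the Gaussian case, each missing edge sets a covariance to zero. Such constraints are easy to state but awkward to integrate over.

Take the chain $Y_1\leftrightarrow Y_2\leftrightarrow Y_3$, and regress $Y_3$ on its predecessors. If the coefficient of $Y_2$ is $b$, the constraint $\sigma_{13}=0$ forces the coefficient of $Y_1$ to be $-b\,\sigma_{12}/\sigma_{11}$. Each regression thus depends on the earlier ones, and an integral over the model does not in general split into one integral per variable.

Theorem 3 of Silva and Ghahramani (2009) handles this difficulty by expressing the normalizing constant of the conjugate prior as the mean of an explicit weight. It is the central theorem of their paper, and its derivation underlies their marginal likelihoods and their samplers.

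We give a simpler proof of that theorem. The idea is to compare the prior on a graph with the prior on the same graph *minus its last vertex*, whereas the original proof compares it with the prior on the complete graph. Let $C$ be the covariance matrix of the earlier vertices, and let $N$ be those not adjacent to the new one. Adding the vertex multiplies the unnormalized density by $1/|C|$ times a normal-inverse-gamma kernel. It multiplies the volume element by $|C|/|C_{NN}|$. The factors $|C|$ cancel, and the theorem follows by induction.

Section 2 fixes notation and reviews earlier work. Section 3 contains the proof, and Section 4 concludes. Appendix A matches our symbols with the original ones, and Appendix B proves a supplementary moment bound.

## 2. Basics of Covariance Graph Priors and Related Work

This section defines the integral of interest and describes how it has been approached before.

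### 2.1 Notation and Terminology

Let $\mathcal G$ be a bi-directed graph with vertices $Y_1,\dots,Y_m$, listed in any order. Let $\mathcal G_i$ be the subgraph induced by the first $i$ vertices. Adjacent vertices are called *spouses*. The set $\{1,\dots,i-1\}$ splits into the indices $S_i$ of the spouses of $Y_i$ and the remaining indices $N_i$. We put $s_i=\#S_i$, and drop the subscript $i$ when it is fixed.

The leading $i\times i$ blocks of matrices $\Sigma$ and $U$ are written $\Sigma_i$ and $U_i$, and $\mathbf u_i=(u_{1i},\dots,u_{i-1,i})^T$. Determinants are written $|\cdot|$. An empty matrix has determinant 1, and $\mathbb R^0$ is a point of unit mass. With these conventions, the cases $i=1$, $S_i=\emptyset$ and $N_i=\emptyset$ need no separate treatment.

Expectation under a density $p$ is written $\langle\cdot\rangle_p$. The inverse gamma distribution $IG(a,t)$ has density $t^a\gamma^{-a-1}e^{-t/\gamma}/\Gamma(a)$ on $\gamma>0$.

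### 2.2 Priors

Let $M^+(\mathcal G)$ be the set of positive definite matrices with $\sigma_{jk}=0$ whenever $Y_j$ and $Y_k$ are distinct and non-adjacent. It carries Lebesgue measure $d\Sigma$ on the variances and on one covariance per edge. Fix $\delta>0$ and a positive definite $m\times m$ matrix $U$, and define

$$
h_i(\Sigma_i)=|\Sigma_i|^{-\delta/2-i}\exp\left\{-\tfrac12\operatorname{tr}(\Sigma_i^{-1}U_i)\right\},\qquad h_0=1 .
$$

The $\mathcal G$-Inverse Wishart distribution has density proportional to $h_m$ on $M^+(\mathcal G)$, with normalizing constant

$$
I_{\mathcal G}(\delta,U)=\int_{M^+(\mathcal G)}h_m(\Sigma)\,d\Sigma .
$$

For the complete graph this is the ordinary inverse Wishart constant $I_{IW}(\delta,U)$.

### 2.3 Related Work

Atay-Kayis and Massam (2005) wrote the analogous constant for undirected graphs as an expectation. Silva and Ghahramani (2006) carried the approach over to bi-directed graphs, with a Jacobian that they corrected in 2009. The 2009 proof is the only earlier proof of the formula that we know. It has four stages:

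1. It takes the law of the unconstrained Bartlett parameters from Brown et al. (1993).
2. It computes the global Jacobians for $\mathcal G$ and for the complete graph, and forms their ratio.
3. It substitutes the constraints into the unconstrained Gaussian densities.
4. It refactors each resulting expression into a new density and a remainder.

Khare and Rajaratnam (2011) study a larger family of priors on decomposable graphs, with closed-form constants in the homogeneous case.

Our ingredients have precedents. The parameterization of a constrained row is due to Drton and Richardson (2003). The sampling distribution and weights are those of Silva and Ghahramani (2009), who also deduce from their derivation that one row given the rest is normal-inverse-gamma. Wang (2015) uses a last-column change of variables for Gibbs sampling under a different covariance prior. Bhadra et al. (2024) use a telescoping column decomposition of the precision matrix to estimate marginal likelihoods. Induction on the dimension is a classical way to evaluate unconstrained Wishart integrals, and multiplying one-step weights is the principle of sequential importance sampling (Kong et al., 1994). What we add is the observation that the functions $h_i$ satisfy a one-step recursion which gives the whole theorem directly.

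## 3. The Normalizing Constant

We first describe the sampling distribution that appears in the theorem, and then compute the effect of adding a vertex.

### 3.1 The Sampling Distribution

Suppose that $C=\Sigma_{i-1}\in M^+(\mathcal G_{i-1})$ has been constructed. Listing the indices in $S$ before those in $N$, put

$$
L=\begin{pmatrix}I\\-C_{NN}^{-1}C_{NS}\end{pmatrix}.
$$

The *free Bartlett parameters* of $Y_i$ are a vector $b\in\mathbb R^{s}$ and a scalar $\gamma>0$. With $\beta=Lb$, they define the next block

$$
\Sigma_i=\begin{pmatrix}C&C\beta\\ \beta^TC&\gamma+\beta^TC\beta\end{pmatrix}
=\begin{pmatrix}I&0\\ \beta^T&1\end{pmatrix}
\begin{pmatrix}C&0\\0&\gamma\end{pmatrix}
\begin{pmatrix}I&\beta\\0&1\end{pmatrix}. \tag{1}
$$

They are drawn according to

$$
\gamma\sim IG(a_i,\,r_i/2),\qquad b\mid\gamma\sim \mathcal N(K_i\mathbf m_i,\ \gamma K_i),
$$

where

$$
a_i=\frac{\delta+i-1+\#N}{2},\quad
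K_i=(L^TU_{i-1}L)^{-1},\quad
\mathbf m_i=L^T\mathbf u_i,\quad
r_i=u_{ii}-\mathbf m_i^TK_i\mathbf m_i .
$$

The matrix $K_i$ is positive definite because $L$ has full column rank. For $v=(-\beta^T,1)^T$, completing the square gives

$$
v^TU_iv=u_{ii}-2\mathbf m_i^Tb+b^TK_i^{-1}b
=r_i+(b-K_i\mathbf m_i)^TK_i^{-1}(b-K_i\mathbf m_i). \tag{2}
$$

Taking $b=K_i\mathbf m_i$ shows that $r_i>0$. Since $a_i+1+s/2=\delta/2+i$, Equation (2) lets us write the product of the two sampling densities as

$$
q_i(b,\gamma\mid C)=\frac{\gamma^{-\delta/2-i}\,e^{-v^TU_iv/(2\gamma)}}{f_i'},
\qquad
f_i'=(2\pi)^{s/2}|K_i|^{1/2}\frac{\Gamma(a_i)}{(r_i/2)^{a_i}} . \tag{3}
$$

The factor $f_i'$ depends on $C$, but not on $(b,\gamma)$.

### 3.2 Adding a Vertex

Given $C$, the remaining free entries of $\Sigma_i$ are $x=(\sigma_{ji})_{j\in S}$ and $\sigma_{ii}$.

**Lemma 1** *Fix $C\in M^+(\mathcal G_{i-1})$. Equation (1) maps $\mathbb R^s\times(0,\infty)$ bijectively onto the matrices in $M^+(\mathcal G_i)$ with leading block $C$. Under this map,*

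$$
h_i(\Sigma_i)\,dx\,d\sigma_{ii}=h_{i-1}(C)\;w_i(C)\;q_i(b,\gamma\mid C)\,db\,d\gamma,
\qquad w_i(C)=\frac{f_i'}{|C_{NN}|}.
$$

**Proof:** The Schur complement $R=C_{SS}-C_{SN}C_{NN}^{-1}C_{NS}$ has determinant $|C|/|C_{NN}|>0$, and the new column is $CLb=\binom{Rb}{0}$. So the required zeros are in place, and $x=Rb$ runs once through $\mathbb R^s$. For fixed $b$, the entry $\sigma_{ii}$ is a translate of $\gamma$, and the matrix (1) is positive definite exactly when $\gamma>0$. This proves the bijection and gives

$$
dx\,d\sigma_{ii}=\frac{|C|}{|C_{NN}|}\,db\,d\gamma. \tag{4}
$$

Taking the determinant and the inverse of the product in (1), we get

$$
|\Sigma_i|=\gamma|C|,\qquad
\Sigma_i^{-1}=\begin{pmatrix}C^{-1}&0\\0&0\end{pmatrix}+\frac{vv^T}{\gamma}.
$$

Therefore, by (3),

$$
h_i(\Sigma_i)=\frac{h_{i-1}(C)}{|C|}\,\gamma^{-\delta/2-i}e^{-v^TU_iv/(2\gamma)}
=\frac{h_{i-1}(C)}{|C|}\,f_i'\,q_i(b,\gamma\mid C). \tag{5}
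$$

Multiply (4) by (5). $\square$

### 3.3 The Formula

Perform the draws for $i=1,\dots,m$. The parameters $\Phi=(b_i,\gamma_i)_{i\le m}$ have joint density $p(\Phi)=\prod_iq_i(b_i,\gamma_i\mid\Sigma_{i-1})$ and determine a matrix $\Sigma\in M^+(\mathcal G)$.

For the complete graph we have $L=I$, so $f_i'$ depends only on $i$, $\delta$ and $U$. Call this constant $c_i$, and for a general graph put $f_i=f_i'/c_i$. Appendix A confirms that $p$, $f_i$ and $f_i'$ are the functions in the original statement, which is the following.

**Theorem 2 (Silva and Ghahramani, 2009, Theorem 3)** *For every bi-directed graph $\mathcal G$ on $m$ vertices, every ordering of them, every $\delta>0$ and every positive definite $U$,*

$$
I_{\mathcal G}(\delta,U)
=\left\langle\prod_{i=1}^m\frac{f_i'}{|\Sigma_{N_iN_i}|}\right\rangle_{p}
=I_{IW}(\delta,U)\left\langle\prod_{i=1}^m\frac{f_i}{|\Sigma_{N_iN_i}|}\right\rangle_{p}.
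$$

**Proof:** We show by induction on $i$ that, for every Borel function $g\ge0$,

$$
\int_{M^+(\mathcal G_i)}g\,h_i\,d\Sigma_i=\big\langle g(\Sigma_i)\,w_1\cdots w_i\big\rangle_p , \tag{6}
$$

where $w_j=w_j(\Sigma_{j-1})$. The case $i=0$ is trivial. For $i\ge1$, Tonelli's theorem and Lemma 1 turn the left side into

$$
\int_{M^+(\mathcal G_{i-1})}\left[w_i(C)\int g(\Sigma_i)\,q_i(b,\gamma\mid C)\,db\,d\gamma\right]h_{i-1}(C)\,dC .
$$

The induction hypothesis, applied to the function in brackets, gives (6).

The choice $i=m$, $g=1$ is the first equality of the theorem. For the complete graph, that equality reads $I_{IW}(\delta,U)=\prod_ic_i$. The second equality follows because $f_i'=c_if_i$. $\square$

### 3.4 Remarks

Two elementary calculations are shared with the original proof: the Schur determinant $|R|$ and a completion of the square. Both are reflected in the statement itself, through $|\Sigma_{N_iN_i}|$ and $r_i$. The rest of the original argument is no longer needed. We use no distribution theory for the inverse Wishart, assemble no global Jacobian, and never introduce a density for the constrained coefficients. The cancellation between (4) and (5) occurs because the exponent of $|\Sigma_i|$ in $h_i$ drops by exactly one with each vertex.

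Write $W=w_1\cdots w_m$. Since (6) holds for all $g\ge 0$, it also shows that $W$ is a valid importance weight for the $\mathcal G$-Inverse Wishart. For the complete graph $W$ is constant, so the draws of Section 3.1 produce an exact inverse Wishart matrix. The Bartlett law, from which the original proof starts, is thus a special case of (6).

The proof uses only nonnegative integrands, so it does not presuppose that $I_{\mathcal G}$ is finite. Footnote 5 of Silva and Ghahramani (2009) infers finiteness from $I_{\mathcal G}\le I_{IW}$, but this inequality can fail. If $k\geq 1$ edges are missing, the substitution $\Sigma\mapsto t\Sigma$ shows that replacing $U$ by $tU$ multiplies $I_{\mathcal G}/I_{IW}$ by $t^{-k}$. Their conclusion is nevertheless correct, as the next result shows. Its proof is in Appendix B.

**Proposition 3** *Under the assumptions of Theorem 2, $W$ has finite moments of every positive order under $p$. In particular, $I_{\mathcal G}(\delta,U)$ is finite, and an average of independent copies of $W$ estimates it without bias and with finite variance.*

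## 4. Conclusion

The Monte Carlo formula for the $\mathcal G$-Inverse Wishart constant is the iteration of one identity, which relates a graph to the graph with one vertex fewer. The same identity yields the importance sampler and the classical unconstrained case. It does not settle how efficient the sampler is: the variance is finite but may be large, and the choice of vertex ordering still matters in practice.

## Appendix A. Agreement with the Original Notation

This appendix only translates symbols. Silva and Ghahramani (2009) write $sp_\prec(i)$ and $nsp_\prec(i)$ for $S$ and $N$, and use the row vectors $\mathcal B_i=\beta^T$ and $\mathcal B_{i,sp_\prec(i)}=b^T$. They also set

$$
A_i=C_{SN}C_{NN}^{-1},\qquad M_i=U_{i-1}^{-1}\mathbf u_i,\qquad
\mathcal U_i=M_i^TU_{i-1}M_i-\mathbf m_i^TK_i\mathbf m_i .
$$

Thus $L^T=(I,\,-A_i)$, and $\beta=Lb$ is their Equation (7). Expanding $K_i^{-1}=L^TU_{i-1}L$ and $\mathbf m_i=L^TU_{i-1}M_i$ gives their Equation (13):

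$$
\begin{aligned}
K_i^{-1}&=U_{SS}-A_iU_{NS}-U_{SN}A_i^T+A_iU_{NN}A_i^T,\\
\mathbf m_i&=(U_{SS}-A_iU_{NS})(M_i)_S+(U_{SN}-A_iU_{NN})(M_i)_N .
\end{aligned}
$$

Let $\bar u_i=u_{ii}-M_i^TU_{i-1}M_i$, which they denote by $u_{ii.\{i-1\},\{i-1\}}$. Then $r_i=\bar u_i+\mathcal U_i$, so our $p$ and $f_i'$ coincide with theirs.

For the complete graph, $s=i-1$, $K_i=U_{i-1}^{-1}$ and $r_i=\bar u_i$. Substituting these values in (3) gives $c_i$, and hence

$$
\frac{f_i'}{c_i}
=(2\pi)^{-(i-1-s_i)/2}\,|K_i|^{1/2}\,|U_{i-1}|^{1/2}\,
\frac{(\bar u_i/2)^{(\delta+i-1)/2}}{\Gamma((\delta+i-1)/2)}\,
\frac{\Gamma(a_i)}{((\bar u_i+\mathcal U_i)/2)^{a_i}} .
$$

This is their definition of $f_i$.

## Appendix B. Moments of the Weight

**Proof of Proposition 3:** Let $\lambda>0$ be the smallest eigenvalue of $U$. Since $\|Lb\|\ge\|b\|$, every eigenvalue of $K_i^{-1}$ is at least $\lambda$. Since $\|v\|\ge1$, Equation (2) at $b=K_i\mathbf m_i$ gives $r_i\ge\lambda$. By (3), each $f_i'$ is therefore bounded by a constant.

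For fixed $\Sigma$, let $Y\sim\mathcal N(0,\Sigma)$. By (1), $\gamma_j=\operatorname{Var}(Y_j\mid Y_1,\dots,Y_{j-1})$. Conditioning on fewer variables cannot lower a Gaussian conditional variance, so

$$
|\Sigma_{N_iN_i}|=\prod_{j\in N_i}\operatorname{Var}(Y_j\mid Y_k:\ k\in N_i,\ k<j)\ \ge\ \prod_{j\in N_i}\gamma_j .
$$

Put $\xi_j=r_j/(2\gamma_j)$. Given the parameters of all earlier vertices, $\xi_j$ has the gamma distribution with nonrandom shape $a_j$ and scale 1. Hence $\xi_1,\dots,\xi_m$ are independent. As $1/\gamma_j\le2\xi_j/\lambda$, there is a constant $\kappa$ such that

$$
W\le\kappa\prod_{j=1}^m\xi_j^{\,d_j},\qquad d_j=\#\{i:j\in N_i\}.
$$

The right side has finite moments of every positive order. The remaining claims follow from Theorem 2. $\square$
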